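# The stationary states of Dyson's Brownian motion seen from its top particle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the crowding behind the top particle of an infinite Dyson Brownian motion, for every Dyson index $\beta>0$. The state is the sequence of distances $r_j$ to the top particle. We require only that $\sum_j(1+r_j)^{-2}$, whose finiteness makes the drift well defined, stays bounded on bounded time intervals. We prove that the stationary states are exactly the mixtures of dilations of the Airy$_\beta$ point process seen from its largest point. No asymptotic density, moment bound or reversibility is assumed. A deterministic initial condition relaxes to the dilation by $a$ if and only if $r_j\sim a(3\pi j/2)^{2/3}$, and every other infinite initial condition in this class has the Airy$_\beta$ limit after an explicit rescaling. For $\beta=2$, the density of states and the first gap distribution computed by Perret and Schehr are therefore, up to a random scale, the only ones that a stationary state can have.

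## 1 Introduction and summary of main results

A basic question about the extremes of strongly correlated random variables is how the other variables are arranged behind the maximum. For the Gaussian Unitary Ensemble, Perret and Schehr [1] described this crowding by two scaling functions: the mean density of states (DOS) $\tilde\rho_{\rm edge}(r)$ at distance $r$ from the largest eigenvalue, and the density $\tilde p_{\rm typ}(r)$ of the first gap. The gap was also studied in [2,3], and general $\beta$ was discussed heuristically in [4]. In these works the particles sit in a confining potential, and the growth $\tilde\rho_{\rm edge}(r)\sim\sqrt r/\pi$ matches the edge of the bulk density.

One may ask whether this picture depends on the confinement, or whether it is the only way in which infinitely many repelling particles can keep a steady arrangement behind a leader. For particles making independent jumps, Ruzmaikina and Aizenman [5] answered the corresponding question: under a growth condition, the states that are stationary when seen from the leader are mixtures of Poisson processes with exponential intensity. Related problems have been studied for branching Brownian motion [6,7] and for rank-based diffusions [8]. Here we answer the question for the logarithmic repulsion of random matrix theory.

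Let $\beta>0$ and $\sigma^2=2/\beta$. Dyson's Brownian motion is the system

$$dx_j=\sigma\,dB_j+\sum_{k\ne j}\frac{dt}{x_j-x_k},\qquad x_1\ge x_2\ge\cdots, \tag{1}$$

where the $B_j$ are independent Brownian motions. For $N<\infty$ particles it has a unique strong solution from every initial condition, with integrable drift [9]. We look at the distances $r_j=x_1-x_j$ and the gaps $g_i=r_{i+1}-r_i$. The state space is

$$\mathcal X=\Big\{0=r_1\le r_2\le\cdots\le\infty:\ \|r\|:=\sum_j(1+r_j)^{-2}<\infty\Big\}. \tag{2}$$

A system of $N$ particles has $r_j=\infty$ for $j>N$ and $g_i=\infty$ for $i\ge N$. We write $\mathcal X_\infty$ for the configurations with infinitely many particles. The sum in (1) may then diverge, but the equation for the gaps,

$$dg_i=\sigma(dB_i-dB_{i+1})+\Big[\frac2{g_i}-\sum_{k\ne i,i+1}\frac{g_i}{(r_k-r_i)(r_k-r_{i+1})}\Big]dt, \tag{3}$$

still makes sense. For distinct particles its drift is finite exactly when $\|r\|<\infty$.

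A *solution* is a family of continuous adapted processes $g_i\ge0$ satisfying (3), with $1/g_i$ locally integrable in time and $\|r(t)\|$ locally bounded. We show in Section 2 that there is a unique solution from every point of $\mathcal X$. A *stationary state* is a probability measure on $\mathcal X_\infty$ that is invariant for the resulting Markov process.

When $N$ particles start from the origin, the law of $x(t)/\sqrt t$ is the Gaussian $\beta$-ensemble, with density proportional to $\prod_{j<k}|x_j-x_k|^\beta e^{-\beta\sum x_j^2/4}$ [10]. Under this law the variables $N^{1/6}(x_j-2\sqrt N)$ converge in finite-dimensional distributions to the Airy$_\beta$ points $\chi_1>\chi_2>\cdots$ [11]. For $a>0$, let $\nu_a$ be the law of $(a(\chi_1-\chi_j))_{j\ge1}$. Put $\gamma_j=(3\pi j/2)^{2/3}$. Our main result is the following.

**Theorem 1.** *Let $\beta>0$. A probability measure $\mu$ on $\mathcal X_\infty$ is a stationary state if and only if*

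$$\mu=\int_0^\infty\nu_a\,\Pi(da) \tag{4}$$

*for a probability measure $\Pi$ on $(0,\infty)$. In that case $r_j/\gamma_j$ converges $\mu$-almost surely, and $\Pi$ is the law of the limit. Formula (4) already holds if $\mu$ is preserved at a single time $t>0$.*

Thus stationarity alone forces the square-root growth of the density behind the leader. For $\beta=2$, the first gap density and the DOS of any stationary state are

$$\int\tilde p_{\rm typ}(r/a)\,\frac{\Pi(da)}a\qquad\text{and}\qquad\int\tilde\rho_{\rm edge}(r/a)\,\frac{\Pi(da)}a .$$

We also determine the basin of attraction of each $\nu_a$.

**Theorem 2.** *Let $\beta>0$ and let $r(0)\in\mathcal X_\infty$ be deterministic. As $T\to\infty$, the first gap $g_1(T)$ converges in law to a distribution on $(0,\infty)$ if and only if*

$$r_j(0)/\gamma_j\to a\quad(j\to\infty)\qquad\text{for some }a\in(0,\infty). \tag{5}$$

*When (5) holds:*

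*(i) $r(T)$ converges to $\nu_a$ in finite-dimensional distributions;*

*(ii) the mean DOS converges: $\mathbb E\sum_j\varphi(r_j(T))\to\int\sum_j\varphi(r_j)\,d\nu_a$ for every continuous $\varphi$ with compact support;*

*(iii) if $\tilde r(0)$ satisfies (5) with the same $a$, and $\tilde r$ is driven by the same Brownian motions, then $r_j(T)-\tilde r_j(T)\to0$ in probability for each $j$.*

Both theorems rest on an estimate valid for every initial condition. Given $r(0)\in\mathcal X$, put $S_p(L)=\sum_j(L+r_j(0))^{-p}$. For $T>0$, define $L_T>0$, a length $s_T$ and a number $M_T$ by

$$T\,S_2(L_T)=1,\qquad s_T=T\,S_3(L_T)^{1/3},\qquad M_T=L_T\,S_3(L_T)^{1/3}. \tag{6}$$

The first equation locates the edge of the free convolution with a semicircle law [12]. The quantity $M_T^3=\sum_j(1+r_j(0)/L_T)^{-3}$ counts the particles that take part in forming this edge. It tends to infinity with $T$ whenever $r(0)\in\mathcal X_\infty$.

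**Theorem 3.** *For each $\beta>0$ there is a constant $M_*$ with the following property. If $r(0)\in\mathcal X$ is deterministic and $M_T\ge M_*$, then $r(T)$ can be coupled with the Airy$_\beta$ points so that, with probability at least $1-1/M_T$,*

$$\big|r_j(T)/s_T-(\chi_1-\chi_j)\big|\le M_T^{-1/50}\qquad\text{for all }j\le M_T^{1/20}.$$

For example, suppose that the number of initial particles within distance $r$ is asymptotic to a multiple of $r^\alpha$, with $0<\alpha<2$. Then $s_T$ is of order $T^{(3-2\alpha)/(6-3\alpha)}$, so the gaps open for $\alpha<3/2$ and close for $\alpha>3/2$.

Let us compare these results with earlier work. Stationary Airy dynamics were constructed for $\beta=1,2,4$ by Osada and Tanemura [13], and for all $\beta$ by Gorin, Xu and Zhang [14] and by Huang and Zhang [15]. Katori and Tanemura [16] proved relaxation from the zeros of the Airy function at $\beta=2$.

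Several characterizations of the Airy objects are known. They use the Brownian Gibbs property and a parabolic top curve [17], an evolution equation for a Stieltjes transform close to $\sqrt z$ [15], or the soft-edge loop equations [18,19]. In each case the parabola or the square root is part of the hypothesis. In Theorem 1 it is a conclusion. To our knowledge, the classification in Theorem 1 and the exact basins in Theorem 2 are new, even for $\beta=2$.

For finitely many particles, Theorem 3 belongs to the theory of dynamical edge universality [20,21,22], and we make no claim of priority for that case. We need it for infinite systems and for arbitrarily slow growth of $M_T$, so we give a full proof. The proof borrows the comparison of gaps from Tsai [23] (see also [24] on infinite Dyson systems), the method of characteristics from [21,25], and the use of rigidity in a coupling from [15,17,20]. The step that removes all assumptions on the initial profile is Lemma 4, in which three sums observed from a single test particle satisfy a closed system of estimates.

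The paper is organized as follows. In Section 2 we derive exact equations for the infinite system and construct the dynamics. In Section 3 we analyze large times and prove Theorem 3. In Section 4 we deduce Theorems 1 and 2, and show that the Airy$_\beta$ gaps decrease stochastically with their index. We conclude in Section 5. Itô's formula for infinitely many particles is justified in the Appendix. Unless stated otherwise, the constants $C,c>0$ depend only on $\beta$.

## 2 Exact equations for the infinite system

### 2.1 Introducing a test particle

The gaps determine the positions only up to a common motion. The next lemma, proved in the Appendix, selects a frame in which the usual finite-$N$ identities hold. We write $S_p(z)=\sum_j(z-x_j)^{-p}$ for $p\ge2$.

**Lemma 1.** *For every solution there are continuous adapted positions $x_j(t)$ with $x_1-x_j=r_j$, and a real, adapted, locally bounded process $c_t$, such that*

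$$G_t(z)=c_t+\sum_k\Big(\frac1{z-x_k}-\frac1{1+r_k}\Big)$$

*has the following properties. First,*

$$dx_j=\sigma\,dB_j+\Big[G_t(z)-\frac1{z-x_j}\Big]_{z=x_j}dt. \tag{7}$$

*Second, let $z_t$ be a characteristic, that is, an adapted solution of $\dot z_t=G_t(z_t)$. As long as it avoids $(-\infty,x_1(t)]$, the values of $G$ and $S_p$ at $z_t$ satisfy*

$$dG=(\sigma^2-1)S_3\,dt+\sigma\sum_j\frac{dB_j}{(z-x_j)^2}, \tag{8}$$

$$dS_p=\frac p2\sum_{l=2}^{p}S_lS_{p+2-l}\,dt+\frac{p(p+1)}2(\sigma^2-1)S_{p+2}\,dt+p\sigma\sum_j\frac{dB_j}{(z-x_j)^{p+1}}. \tag{9}$$

These identities are preserved if we translate the positions, or if we add a constant velocity to the particles and the same constant to $G$.

We call a real characteristic $z_t>x_1(t)$ a *test particle*. It is repelled by the particles, but it has no noise and exerts no force. Its distance $\kappa=z-x_1$ to the top particle satisfies

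$$d\kappa=-\sigma\,dB_1+\Big[\frac1\kappa-\sum_{k\ge2}\frac{\kappa}{r_k(\kappa+r_k)}\Big]dt. \tag{10}$$

This is an ordinary differential equation for $\kappa+\sigma B_1$, with a unique solution until $\kappa$ reaches $0$. We put $u_j=\kappa+r_j$, so that $S_p=\sum_ju_j^{-p}$.

### 2.2 A comparison principle and the construction of the dynamics

**Lemma 2.** *Let $r$ and $\tilde r$ be solutions, where $\tilde r$ has $\tilde N<\infty$ particles, and let $m\ge0$. Suppose that particle $j$ of $\tilde r$ and particle $j+m$ of $r$ are driven by the same Brownian motion. If $g_{i+m}\le\tilde g_i$ for all $i<\tilde N$ at time $0$, then the same holds at all times.*

*Proof.* Relabel the block of particles $m+1,\dots,m+\tilde N$ of $r$ as $1,\dots,\tilde N$. Put $\delta_j=x_j-\tilde x_j$ and $\Delta_i=\delta_i-\delta_{i+1}=g_i-\tilde g_i$. Each $\Delta_i$ is absolutely continuous. By (3), the particles outside the block contribute negatively to its derivative. Within the block, the difference of the forces on particle $j$ is, for almost every time,

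$$\sum_{k\ne j}c_{jk}(\delta_k-\delta_j),\qquad c_{jk}=\frac1{(x_j-x_k)(\tilde x_j-\tilde x_k)}>0. \tag{11}$$

Hence $\dot\Delta_i\le\sum_lA_{il}\Delta_l$. Here $A_{il}=\phi_i-\phi_{i+1}$, where $\phi$ is (11) evaluated at $\delta_j=\mathbf 1_{j\le l}$:

$$\phi_j=-\sum_{k>l}c_{jk}\quad(j\le l),\qquad \phi_j=\sum_{k\le l}c_{jk}\quad(j>l).$$

Since $c_{jk}$ increases as $j$ approaches $k$, we have $A_{il}\ge0$ for $i\ne l$. Also $\sum_iA_{il}=\phi_1-\phi_{\tilde N}\le0$. Therefore

$$\frac d{dt}\sum_i\Delta_i^+\le\sum_l\Delta_l^+\sum_iA_{il}\le0.\qquad\square$$

**Lemma 3.** *Let $r$ and $\tilde r$ be solutions with deterministic initial conditions and the same Brownian motions, such that $r_j(t)\le\tilde r_j(t)$ for all $j$ and $t$. In each system start a test particle at the same distance $L$, so large that $S_2<1$ initially. Let $\vartheta$ be the first time at which $S_2=1$, and put $Y=S_2-\tilde S_2$. Then $u_j\le\tilde u_j$ up to time $\vartheta$, and*

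$$\mathbb P(\vartheta\le t)\le e^{Ct}S_2\big|_{t=0},\qquad\mathbb E\,Y_{t\wedge\vartheta}\le e^{Ct}Y_0. \tag{12}$$

*Proof.* The drift in (10) decreases with $\kappa$ and increases with each $r_k$. Thus $\kappa\le\tilde\kappa$, and so $1\le u_j\le\tilde u_j$ before $\vartheta$. By (9), the drift of $S_2$ is $S_2^2+3(\sigma^2-1)S_4\le CS_2$. The drift of $Y$ is at most $CY$, because $0\le S_4-\tilde S_4\le2Y$. Stopped at $\vartheta$, the processes $e^{-Ct}S_2$ and $e^{-Ct}Y$ are therefore nonnegative supermartingales. $\square$

We give $\mathcal X$ the metric $d(r,\tilde r)=\sum_j|(1+r_j)^{-2}-(1+\tilde r_j)^{-2}|$.

**Proposition 1.** *Equation (3) has a pathwise unique strong solution from every point of $\mathcal X$, and Lemma 2 also holds for $\tilde N=\infty$. If $d(r^n(0),r(0))\to0$ and $r(0)\in\mathcal X_\infty$, then the solutions driven by the same Brownian motions satisfy $r_j^n(t)\to r_j(t)$ in probability for all $j$ and $t$.*

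*Proof. Existence.* Let $r(0)\in\mathcal X_\infty$, and let $r^N$ be the solution started from its first $N$ particles. By Lemma 2, $g_i^N$ decreases to a limit $g_i$. Start a test particle at distance $L$ in each system. The times $\vartheta_N$ decrease with $N$. By (12), the event $\{\inf_N\vartheta_N\ge t\}$ has probability tending to $1$ as $L\to\infty$, so it suffices to work on this event.

There (10) gives $1\le\kappa^N\le L+t+\sigma\sup_{[0,t]}|B_1|$. Hence $\|r^N\|\le(\kappa^N)^2S_2^N$ is bounded on $[0,t]$ uniformly in $N$, and so is $\|r\|$. In the $N$-particle system, the drift of $u_1+\dots+u_i$ is

$$i\sum_{k\le i}\frac1{u_k}+\sum_{j\le i<k}\Big(\frac1{u_k}-\frac1{u_k-u_j}\Big)\le i^2+1-\frac1{g_i^N}.$$

Since the $u_j$ stay positive, $\int_0^t dt'/g_i^N$ is bounded uniformly in $N$. By monotone convergence, $1/g_i$ is integrable.

Each term of the sum in (3), for any $N$, is at most $1/g_{i-1}$ or $1/g_{i+1}$. For large $k$ it is also at most a random constant times $(1+r_k)^{-2}$, because $k(1+r_k)^{-2}\le\|r\|$ forces $r_k\to\infty$ uniformly on $[0,t]$. By dominated convergence, $g$ satisfies the integrated form of (3). In particular it is continuous, so it is a solution.

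*Uniqueness.* By Lemma 2, the gaps of any solution with the same initial condition lie below $g^N$ for every $N$, hence below $g$. Lemma 3 with $Y_0=0$ shows that the two solutions agree up to time $\vartheta$. Now let $L\to\infty$. The Markov property follows. Lemma 2 extends to $\tilde N=\infty$ by truncating $\tilde r$.

*Continuity.* Let $\hat r^n$ start from the gaps $\max(g_i^n(0),g_i(0))$. Dominated convergence gives $d(\hat r^n(0),r(0))\to0$. Apply Lemma 3 to the pairs $(r^n,\hat r^n)$ and $(r,\hat r^n)$. For both pairs $Y_0\to0$. Before the two stopping times, $|(u_j^n)^{-2}-u_j^{-2}|$ is at most the sum of the two processes $Y$. Letting $n\to\infty$ and then $L\to\infty$ proves the claim. $\square$

## 3 Large time asymptotics

Equation (3) is invariant under the scaling $r(t)\mapsto a\,r(t/a^2)$, so we can work in units where $s_T$ is close to $1$. In this section the system starts at time $-T$ and is observed at time $0$. We call it *$h$-admissible* if its initial condition is deterministic and

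$$M_T\ge2h,\qquad|s_T^3-1|\le h^{-1/3}.$$

**Proposition 2.** *Let $h$ be sufficiently large, depending only on $\beta$. Let $r$ and $\tilde r$ be $h$-admissible solutions, possibly with different starting times, driven by the same Brownian motions. With probability at least $1-h^{-2}$,*

$$|r_j(0)-\tilde r_j(0)|\le h^{-1/49}\quad(j\le h^{1/16}),\qquad|r_j(0)-\gamma_j|\le(\log h)^{15}\quad(j\le h^{1/4}/20).$$

This implies Theorem 3. Rescale so that $s_T=1$, and take $h=M_T/2$. Let $\tilde r$ consist of $N$ particles started from one point at time $-N^{1/3}$. By (6) this system has $s=1$ and $M=N^{1/3}$, so it is $h$-admissible for large $N$. As $N\to\infty$, $\tilde r(0)$ converges to $\nu_1$. Any subsequential limit of the joint laws is the required coupling.

We prove Proposition 2 by treating two time regimes separately.

### 3.1 Regime (i): before time $-h$

Along a test particle, put

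$$\theta=1/S_2,\qquad q_3=\theta^3S_3,\qquad q_4=\theta^4S_4 .$$

If only the first term of (9) were present, $\theta$ would decrease at unit speed and $q_3$ would be constant. The next lemma shows that this remains nearly true, however long the evolution lasts.

**Lemma 4.** *Let $h$ be sufficiently large. Start a test particle at time $t_0$ with $\theta(t_0)\ge h$ and $q_3(t_0)\in[1/2,2]$, and put $\bar\theta(t)=\theta(t_0)-(t-t_0)$. With conditional probability at least $1-Ce^{-ch^{1/3}}$, the test particle exists as long as $\bar\theta\ge h$, and throughout this time*

$$|\theta-\bar\theta|\le h^{-1/3},\qquad|q_3-q_3(t_0)|\le Ch^{-1/3},\qquad q_4\le C\big(q_4(t_0)+1/\bar\theta\big). \tag{13}$$

*Proof.* Stop when $\theta/\bar\theta$ leaves $[1/2,2]$ or $q_3$ leaves $[1/4,4]$. Until then $1/\kappa\le S_3^{1/3}\le C/\bar\theta$. It follows that

$$S_4\le C\bar\theta^{-4},\qquad S_6\le C\bar\theta^{-6},\qquad\frac{S_{p+2}}{S_p}+\frac{S_{2p+2}}{S_p^2}\le\frac2{\kappa^2}\le C\bar\theta^{-2}.$$

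For $p=2,3,4$, the first term of (9) equals $S_2^2$, $3S_2S_3$ and $4S_2S_4+2S_3^2$ respectively. Itô's formula therefore gives

$$d\theta=-dt+d\varepsilon_2,\qquad d\log q_3=d\varepsilon_3,\qquad d\log q_4=\frac{2q_3^2}{\theta^2q_4}\,dt+d\varepsilon_4 .$$

Each $\varepsilon_p$ starts at $0$, and both its drift and its rate of quadratic variation are $O(\bar\theta^{-2})$. For $\varepsilon_2$, these are $O(\theta^2S_4+\theta^3S_6)$ and $O(\theta^4S_6)$.

The total drift and the total quadratic variation are thus $O(1/h)$. By the exponential martingale inequality, $\sup|\varepsilon_p|\le h^{-1/3}$ for $p=2,3,4$ with the stated probability. On this event the stopping does not occur, and the first two bounds hold. The third follows by integrating $d(q_4e^{-\varepsilon_4})=2q_3^2\theta^{-2}e^{-\varepsilon_4}dt$. $\square$

For an $h$-admissible solution, start the test particle at distance $L_T$. Initially $\theta=T$ and $q_3=s_T^3$. The inequality $S_{p+1}\le S_p/L_T$ gives $T\ge s_T^2M_T\ge h$ and $q_4\le s_T^4/M_T\le1/h$. By Lemma 4, at time $-h$ we have

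$$S_2=h^{-1}\big(1+O(h^{-4/3})\big),\qquad S_3=h^{-3}\big(1+O(h^{-1/3})\big),\qquad S_4\le Ch^{-5}. \tag{14}$$

In particular $\kappa\ge S_4^{-1/4}\ge ch^{5/4}$. From now on we use no other information about the past.

### 3.2 Regime (ii): after time $-h$

We condition on the past up to time $-h$ and assume (14). We choose the translation and the constant velocity so that, at time $-h$, the test particle is at $0$ and $G_{-h}(0)=0$. Put

$$\ell=\log h,\qquad W=h^{1/12}.$$

"With high probability" will mean with probability $1-O(h^{-K})$ for every $K$.

For complex $|\zeta|\le2W$ we have $|h\zeta|\le\kappa/2$. Expanding $1/(h\zeta+u_j)$ and using (14) gives

$$G_{-h}(h\zeta)=-h\zeta S_2+h^2\zeta^2S_3+O(h^3|\zeta|^3S_4)=-\zeta+\zeta^2/h+O(h^{-7/6}). \tag{15}$$

A characteristic from $h\zeta$ that kept its initial velocity would therefore be, at a time $|t|\le W$, at the point

$$h\zeta+(h+t)\,G_{-h}(h\zeta)=(\zeta-t/2)^2-t^2/4+O(h^{-1/6}). \tag{16}$$

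This suggests the variables

$$X_j=x_j+t^2/4,\qquad\mathcal G_t(Z)=G_t(Z-t^2/4)+t/2 .$$

#### 3.2.1 The top particle

We show that, with high probability,

$$X_1(t)\le2\ell^{12}\qquad\text{for all }|t|\le W. \tag{17}$$

Start a test particle from $h\zeta$ for each integer $|\zeta|\le2W$. Moving from $0$ to $h\zeta$ changes $S_3$ and $S_4$ by factors $1+O(h^{-1/6})$, and

$$S_2(h\zeta)=S_2(0)-2h\zeta S_3(0)+O(h^2\zeta^2S_4(0)).$$

Initially, then, $\theta=h+2\zeta+o(1)$, $q_3=1+o(1)$ and $q_4\le C/h$. Hence $\bar\theta(t)=2\zeta-t+o(1)$.

Apply Lemma 4 with $\ell^6$ in place of $h$. With high probability, $S_3\le C\bar\theta^{-3}$ and $S_4\le C\bar\theta^{-5}$ as long as $\bar\theta\ge\ell^6$. In (8), the accumulated drift is then $O(\bar\theta^{-2})$ and the quadratic variation is $O(\bar\theta^{-4})$. The exponential martingale inequality, used at dyadic values of $\bar\theta$, shows that the velocity has changed by at most $C\ell\bar\theta^{-2}$. Integrating in time, the test particle stays within distance $1$ of the straight line (16).

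Given $t$, choose $\zeta$ with $2\ell^6\le2\zeta-t\le2\ell^6+2$. Since $x_1$ lies below the corresponding test particle, (17) follows.

#### 3.2.2 The Stieltjes transform

We next show that, with high probability,

$$\big|\mathcal G_t(Z)+\sqrt Z\big|\le C\ell^2/\eta \tag{18}$$

for all $|t|\le W$ and all $Z=E+i\eta$ with $\eta>0$, $|Z|\le W^2$ and $\eta\,\mathrm{Im}\sqrt Z\ge\ell^3$.

Consider the points $\zeta\in h^{-1}(\mathbb Z+i\mathbb Z)$ with $|\zeta|\le2W$ and $b:=\mathrm{Im}\,\zeta\ge h^{-1/6}$. Run the characteristic $z_t$ from $h\zeta$, and stop it when its height $\eta_t=\mathrm{Im}\,z_t$ reaches $\ell^3/(4b)$. The height decreases, since $\dot\eta_t=-\eta_t\sum_j|z_t-x_j|^{-2}$. This identity also gives

$$\int_{-h}^t\sum_j|z-x_j|^{-3}dt'\le\frac1{\eta_t},\qquad\int_{-h}^t\sum_j|z-x_j|^{-4}dt'\le\frac1{2\eta_t^2}.$$

Apply the exponential martingale inequality to (8) at the $O(\ell)$ dyadic heights, and take a union bound over $\zeta$. With high probability,

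$$|G_t(z_t)-G_{-h}(h\zeta)|\le C\ell/\eta_t \tag{19}$$

for all these characteristics until they are stopped. By (15) and (19), $-2b\le\dot\eta_t\le-b/2$. Integrating (19), we find that $z_t$ stays within $C\ell^2/b$ of its straight line.

Now fix $t$ and $Z$ as in (18), and let $\zeta$ be the grid point nearest to $t/2+\sqrt Z$. Then $b\ge h^{-1/6}$ and $\eta\ge\ell^3/(2b)$. By (16), the straight line is at $Z-t^2/4+O(1/b)$ at time $t$, and it is higher at earlier times. Thus the characteristic has not been stopped by time $t$, and

$$z_t=Z-t^2/4+O(\ell^2/b),\qquad G_t(z_t)=-t/2-\sqrt Z+O(\ell/\eta).$$

Whenever $|z-w|$ is at most half the distance from $w$ to the particles, we have

$$|G_t(z)-G_t(w)|\le2|z-w|\sum_j|w-x_j|^{-2}=2|z-w|\,\frac{|\mathrm{Im}\,G_t(w)|}{\mathrm{Im}\,w}. \tag{20}$$

With $w=z_t$ and $z=Z-t^2/4$, the right side is at most $C(\ell^2/b)(b/\eta)$. This proves (18).

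#### 3.2.3 The positions of the particles

We count the particles by Pleijel's method [26]. For $Z=E+i\eta$ and real $x$,

$$\Big|\arg(Z-x)-\pi\mathbf 1_{x>E}-\eta\,\mathrm{Re}\frac1{Z-x}\Big|\le\frac{C\eta^2}{|Z-x|^2}.$$

Put $E_0=W^2/2$, which lies above all the $X_j$ by (17). Summing over the particles gives

$$\pi\,\#\{j:X_j>E\}=\mathrm{Im}\int_{E_0}^Z\mathcal G_t(w)\,dw-\eta\,\mathrm{Re}\,\mathcal G_t(Z)+O\big(\eta\,|\mathrm{Im}\,\mathcal G_t(Z)|\big).$$

The real constants in $\mathcal G_t$ cancel between the first two terms. The same formula holds for the function $-\sqrt Z$ and the measure $\pi^{-1}\sqrt{|x|}\,dx$ on $x<0$.

Take $E\in[-E_0,0]$, and choose $\eta$ so that $\eta\,\mathrm{Im}\sqrt Z=\ell^3$. Integrate along the polygonal path

$$E_0\to E_0+iE_0\to E+iE_0\to Z.$$

Estimate (18) applies on the whole path except for an initial segment, which ends at the height $\eta_1$ defined by $\eta_1\mathrm{Im}\sqrt{E_0+i\eta_1}=\ell^3$. Since $\eta_1=o(E_0)$, we can use (20) on that segment, and we get $|\mathcal G_t(w)+\sqrt w|\le C\ell^3/\eta_1$ there. Adding the contributions,

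$$\#\{j:X_j>E\}=\frac2{3\pi}|E|^{3/2}+O(\ell^3).$$

Let $n_*=\lfloor W^3/20\rfloor$, so that $W^2/3+1<\gamma_{n_*}<0.4\,W^2$. Inverting the count, and using (17) for the indices $j=O(\ell^3)$, we obtain

$$|X_j(t)+\gamma_j|\le\ell^{14}j^{-1/3}\qquad(j\le n_*,\ |t|\le W). \tag{21}$$

This proves the second assertion of Proposition 2. The remaining particles satisfy $X_k\le-W^2/3$, so (18) also gives

$$\sum_{k>n_*}X_k^{-2}\le10\,W^{-2}\,|\mathrm{Im}\,\mathcal G_t(iW^2)|\le C/W. \tag{22}$$

#### 3.2.4 Coupling two solutions

Assume that (18), (21) and (22) hold for both solutions. Put $\delta_j=X_j-\tilde X_j$ and $n=\lfloor W^{3/4}\rfloor$. The noises cancel in (7). Thus, for $i\le n$ and almost every $|t|\le W$,

$$\dot\delta_i=\sum_{k\le n_*,\ k\ne i}c_{ik}(\delta_k-\delta_i)+F(X_i)-\tilde F(\tilde X_i),\qquad F(Z)=\mathcal G_t(Z)-\sum_{k\le n_*}\frac1{Z-X_k},$$

with $c_{ik}$ as in (11).

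We compare the two fields at $Z_*=iW^{1/2}$. By (18) and (21),

$$|F(Z_*)-\tilde F(Z_*)|\le C\ell^2W^{-1/2}+C\ell^{14}\sum_k\frac{k^{-1/3}}{W+k^{4/3}}\le C\ell^{14}W^{-1/2}.$$

Since $|X_i-Z_*|\le CW^{1/2}$, (22) gives $|F(X_i)-F(Z_*)|\le CW^{-1/2}$. The same bound holds for $\tilde F$. Hence $|F(X_i)-\tilde F(\tilde X_i)|\le C\ell^{14}W^{-1/2}$.

Let $D=\max_{i\le n}|\delta_i|$ and $\epsilon=2\ell^{14}n^{-1/3}$. By (21), $|\delta_k|\le\epsilon$ for $n<k\le n_*$. Suppose that $D>\epsilon$ and that $i$ attains the maximum. Then no term $c_{ik}(\delta_k-\delta_i)$ increases $|\delta_i|$. Moreover $c_{ik}\ge cn^{-4/3}$ for $n<k\le2n$, again by (21). Therefore, almost everywhere on $\{D>\epsilon\}$,

$$\dot D\le-cW^{-1/4}(D-\epsilon)+C\ell^{14}W^{-1/2}.$$

Since $D(-W)\le2\ell^{14}$, we conclude that $D(0)\le C\ell^{14}W^{-1/4}=C\ell^{14}h^{-1/48}$. Finally, $|r_j(0)-\tilde r_j(0)|\le2D(0)$ for $j\le n$. This completes the proof of Proposition 2, and hence of Theorem 3. $\square$

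## 4 Application to the stationary states, the DOS and the gaps

We return to solutions started at time $0$.

### 4.1 A bound on the crowding, and the stationarity of $\nu_a$

Suppose that $h$ is large and $s_{T+h}^3\in[1/2,2]$. Apply Lemma 4 to the test particle started at distance $L_{T+h}$. At time $T$ it has $S_2\le2/h$ and $\kappa\le S_2/S_3\le Ch^2$, so that $\sum_j(h^2+r_j(T))^{-2}\le C/h$. Thus, with probability at least $1-Ce^{-ch^{1/3}}$,

$$\#\{j:r_j(T)\le h^2\}\le Ch^3,\qquad\sum_{j:\,r_j(T)>h^2}(1+r_j(T))^{-2}\le C/h. \tag{23}$$

Let $\mu_N$ be the law at time $N^{1/3}$ of $N$ particles started from one point. It converges to $\nu_1$ in finite-dimensional distributions. The second estimate of Proposition 2 passes to this limit for every large integer $h$. By the Borel–Cantelli lemma,

$$r_j/\gamma_j\to a\qquad\nu_a\text{-almost surely}. \tag{24}$$

In particular $\nu_a$ is carried by $\mathcal X_\infty$.

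For the $N$-particle system, $s_T=\sqrt T\,N^{-1/6}$. Hence (23) applies to $\mu_N$ for each fixed large $h$ and all large $N$. It shows that the tails of the series $\|r\|$ are uniformly small in probability, so $\mu_N\to\nu_1$ weakly in $(\mathcal X,d)$.

Evolving $\mu_N$ for a time $t$ dilates it by the factor $(1+tN^{-1/3})^{1/2}$, which tends to $1$. Skorokhod's representation and the continuity in Proposition 1 now show that $\nu_1$ is stationary. By scaling and linearity, every measure of the form (4) is stationary.

### 4.2 Classification: proof of Theorem 1

Let $\mu$ be a law on $\mathcal X_\infty$ that is preserved at a time $t>0$. Take $r(0)$ with law $\mu$, and let $T\to\infty$ through multiples of $t$. Then $r(T)$ has law $\mu$, and $s_T$ is a function of $r(0)$.

For every value of $r(0)$ we have $M_T\to\infty$. By Theorem 3, the conditional law of $r(T)/s_T$ given $r(0)$ converges to $\nu_1$ in finite-dimensional distributions. Let $\psi$ be bounded and measurable, and let $\varphi$ be a bounded continuous function of finitely many coordinates. Dominated convergence gives

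$$\mathbb E\big[\psi(s_T)\,\varphi(r(T)/s_T)\big]-\mathbb E[\psi(s_T)]\int\varphi\,d\nu_1\longrightarrow0. \tag{25}$$

Since $\chi_1>\chi_2$ almost surely, $\mu(g_1=0)=\mathbb P(g_1(T)/s_T=0)$ tends to $0$, and hence equals $0$. Thus $\log g_1(T)$ and $\log(g_1(T)/s_T)$ are both tight as $T\to\infty$. So is their difference $\log s_T$.

Along a subsequence, $s_T$ therefore converges in law to a probability measure $\Pi$ on $(0,\infty)$. By (25), the pair $(s_T,r(T)/s_T)$ converges to $\Pi\otimes\nu_1$. The product of its two components has law $\mu$ for every $T$, which proves (4). The description of $\Pi$ follows from (24). $\square$

### 4.3 Basins of attraction: proof of Theorem 2

By Theorem 3, $\log g_1(T)-\log s_T$ converges in law, and here $s_T$ is deterministic. Hence $g_1(T)$ has a limit law on $(0,\infty)$ if and only if $s_T\to a$ for some $a\in(0,\infty)$. We show that this is equivalent to (5).

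The map $T\mapsto L_T$ is an increasing bijection of $(0,\infty)$. Since $S_2'=-2S_3$,

$$s_T^3=\frac{S_3}{S_2^3}=\frac14\,\frac d{dL}S_2(L)^{-2}\qquad\text{at }L=L_T.$$

If $s_T\to a$, it follows that $S_2(L)\sim\frac12a^{-3/2}L^{-1/2}$. Write $S_p(L)=\int(L+r)^{-p}\,d\mathcal N(r)$, where $\mathcal N(r)=\#\{j:r_j(0)\le r\}$. Karamata's theorem for Stieltjes transforms [27, Theorem 1.7.4] states that $S_2(L)\sim AL^{-1/2}$ if and only if $\mathcal N(r)\sim\frac{4A}{3\pi}r^{3/2}$. Thus $\mathcal N(r)\sim\frac2{3\pi}(r/a)^{3/2}$, which is (5).

Conversely, (5) gives $S_2(L)\sim\frac12a^{-3/2}L^{-1/2}$ and $S_3(L)\sim\frac18a^{-3/2}L^{-3/2}$ by direct integration. Hence $s_T\to a$.

Now assume (5), and rescale so that $a=1$. Assertion (i) follows from Theorem 3. For all large $T$, the bound (23) applies to every large $h$. The numbers of particles in a bounded interval are therefore uniformly integrable, and (ii) follows from (i). Finally, for any fixed $h$, both solutions in (iii) are $h$-admissible once $T$ is large. Proposition 2 then gives (iii). $\square$

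### 4.4 Monotonicity of the gaps

**Corollary.** *For every $\beta>0$, two copies $g$ and $\tilde g$ of the Airy$_\beta$ gap sequence can be coupled so that $g_{i+1}\le\tilde g_i$ for all $i$. In particular $\chi_k-\chi_{k+1}$ is stochastically decreasing in $k$.*

*Proof.* Start $r$ from $\nu_1$. Start $\tilde r$ from the same configuration with its top particle removed, and drive it by $B_2,B_3,\dots$. By Lemma 2 and Proposition 1, $g_{i+1}(T)\le\tilde g_i(T)$ for all $i$ and $T$. The first system is stationary. By (24) and Theorem 2, the second converges to $\nu_1$. Any subsequential limit of the joint laws is the required coupling. $\square$

For $\beta=2$ this agrees with the small-gap law $\mathbb P(\chi_k-\chi_{k+1}<b)\sim kb^3/6$ of [3].

## 5 Conclusion and perspectives

For every $\beta>0$, we have found all stationary states on $\mathcal X_\infty$ of Dyson's Brownian motion seen from its top particle, and the basin of attraction of each extremal one. Only one length of the initial condition survives at large times, and (6) gives it explicitly. The crowding found in [1] is therefore a consequence of the logarithmic repulsion and of stationarity, with no confining potential involved.

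Our argument identifies the limit laws, but it does not give formulas for the gap distribution or the DOS at general $\beta$. The exponents in Theorem 3 are also far from optimal. It would be interesting to classify the stationary states seen from a tagged particle in a two-sided system, and to treat Riesz interactions, for which the identities (8) and (9) are not available.

## Appendix: Itô's formula for infinitely many particles

We prove Lemma 1. Put $\rho_k=1/(1+r_k)$, and define provisional positions by

$$x_1(t)=\sigma B_1(t)+\int_0^t\Big[\sum_{k\ge2}\Big(\frac1{r_k}-\rho_k\Big)-1\Big]dt',\qquad x_j=x_1-r_j.$$

By (3), they satisfy (7) with $G^\circ(z)=\sum_k\big((z-x_k)^{-1}-\rho_k\big)$ in place of $G$. By localization we may assume that $\|r\|$ and $|x_1|$ are bounded. Constants in this appendix may depend on the localization.

Let $f(t,x)$ be adapted, Lipschitz in $t$ and smooth in $x$. Suppose that, for $x\le x_1$,

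$$|\partial_x^lf|\le C(1+x_1-x)^{-2-l}\quad(l=0,1,2),\qquad|\partial_tf|\le C(1+x_1-x)^{-2}.$$

We claim that

$$d\sum_jf(x_j)=\sigma\sum_jf'(x_j)\,dB_j+\sum_j\Big(\partial_tf+\frac{\sigma^2}2f''\Big)(x_j)\,dt+\frac12\sum_{j,k}K_{jk}\,dt, \tag{26}$$

where

$$K_{jk}=\mathbf 1_{j\ne k}\frac{f'(x_j)-f'(x_k)}{x_j-x_k}-f'(x_j)\rho_k-f'(x_k)\rho_j .$$

First multiply $f$ by a smooth cutoff at scale $R$. Since $j\rho_j^2\le\|r\|$, only boundedly many particles visit its support. For the cut-off function, (26) is the ordinary Itô formula followed by symmetrization in $j$ and $k$.

Uniformly in $R$ we have $|K_{jk}|\le C\rho_j^2\rho_k^2$. Indeed, if $\rho_j/2\le\rho_k\le\rho_j$, each of the three terms is $O(\rho_j^4)$. If $\rho_k<\rho_j/2$, then

$$0\le\frac1{x_j-x_k}-\rho_k\le\frac{2\rho_k^2}{\rho_j}.$$

In that case the terms containing $f'(x_j)$ add up to $O(\rho_j^2\rho_k^2)$, and those containing $f'(x_k)$ are $O(\rho_k^3\rho_j)$. Dominated convergence, for the time integrals and for the quadratic variation, now gives (26) as $R\to\infty$.

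The double sum in (26) converges absolutely, so it can be evaluated by restricting to $j,k\le n$ and letting $n\to\infty$. We use the identity

$$\frac{(z-x)^{-p-1}-(z-y)^{-p-1}}{x-y}=\sum_{l=1}^{p+1}(z-x)^{-l}(z-y)^{-(p+2-l)}.$$

Let $z_t$ be an adapted, locally Lipschitz path avoiding $(-\infty,x_1(t)]$. For $f=(z_t-x)^{-p}$ with $p\ge2$, formula (26) gives (9) with the additional term

$$p\,\big(G^\circ(z_t)-\dot z_t\big)S_{p+1}\,dt. \tag{27}$$

Let $d\mathcal E(z)$ denote the right side of (8). For $f=(z_t-x)^{-1}-(i-x)^{-1}$, formula (26) gives

$$d\big(G^\circ_t(z_t)-V_t\big)=\big(G^\circ_t(z_t)-\dot z_t\big)S_2(z_t)\,dt+d\mathcal E(z_t), \tag{28}$$

where

$$V_t=G_t^\circ(i)-G_0^\circ(i)-\int_0^tG^\circ(i)\,S_2(i)\,dt'-\int_0^td\mathcal E(i).$$

The process $V$ does not depend on the path $z_t$. Taking $z_t=-i$ in (28) shows that $V_t=\overline{V_t}$, so $V$ is real.

Finally, replace $x_j$ by $x_j-\int_0^tV\,dt'$, and set

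$$G_t(z)=G_t^\circ\Big(z+\int_0^tV\,dt'\Big)-V_t.$$

Then $G$ has the stated form, with $c_t=-V_t$, and (7) holds. The characteristics of $G$ are the translated characteristics of $G^\circ$. Along them, the term (27) and the first term on the right of (28) vanish. This proves (8) and (9). $\square$
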